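# What Greedy Procedures Select in Large-Scale Ranking and Selection: A Limit Law and the Exact Asymptotic Worst Case for Normal Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fan and Hong proved that the greedy procedure keeps a positive probability of correct selection among $k$ alternatives with a budget linear in $k$, provided that the best mean is separated from the others by a fixed gap. We replace their lower bound by exact limits that need no gap. We treat the greedy and explore-first greedy (EFG) procedures, for independent normal observations with bounded variances and a linear budget. For convergent sequences of configurations, we find the limiting probability of correct selection at every budget, and the limiting distribution of the selected mean at every budget except one critical value. With no assumption on the means, we find the exact limit of the worst-case probability of good selection. For the greedy procedure, this limit equals the bound of Li, Fan and Hong if the best alternative has the maximal variance and the tolerance is at most one standard deviation. For large tolerances it is strictly smaller. Last, we show that EFG with half of its budget spent on exploration attains the minimax order of expected opportunity cost as $k\to\infty$.

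## 1. Introduction

Ranking and selection (R&S) uses noisy observations to find the largest of $k$ unknown means (Bechhofer 1954). When $k$ is large, the first question about a procedure is how its budget $B$ must grow. A procedure is *sample optimal* if a budget $B=ck$ keeps its probability of correct selection (PCS) away from zero (Hong et al. 2022). Early procedures with linear budgets, such as median elimination (Even-Dar et al. 2006), repeatedly halve the set of candidates.

Li, Fan and Hong (2025a), henceforth LFH, discovered that always sampling the current leader is also sample optimal. Their main theorem bounds the limiting PCS from below when the best mean exceeds all others by a fixed gap. The bound is attained when the inferior means are equal and the variance is common. They obtain the same bound for the probability of good selection (PGS) when the number of good alternatives stays bounded.

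LFH leave open the PGS with an unbounded number of good alternatives, and the expected opportunity cost (EOC). They also report a puzzling experiment. The PGS tends to one with order $\sqrt k$ good alternatives, but stalls near 97% with order $k$ of them.

Later work has extended their analysis to other procedures. Li et al. (2024) treat top-$m$ selection, again with a bounded number of good alternatives. Li et al. (2025b) give PCS lower bounds for upper-confidence-bound procedures under bounded variances, both for a fixed gap and for certain polynomially shrinking gaps. Greedy sampling has also been studied for cumulative regret (Bayati et al. 2020, Zhou et al. 2026). To our knowledge, none of these works determines what the greedy procedure selects in a general large configuration.

The difficulty is that the selection is the leader at one particular step. Bounds on total sample sizes do not identify that leader. We work instead with the exact joint distribution of the leader and its running minimum. Our contributions are the following.

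- We determine the limiting PCS for convergent sequences of configurations, with no gap assumption. Except at one critical budget, we also determine the limiting law of the selected mean (Theorem 1). This gives a necessary and sufficient condition for a positive limiting PCS and explains the experiment above.
- We compute the limit of the worst-case PGS over all means and all variances below a given bound (Theorem 2). We give conditions under which the bound of LFH remains the exact worst case, and conditions under which it fails (Corollary 3).
- We prove that EFG, with half of the budget used for exploration, has a limiting worst-case EOC of the optimal order (Theorem 3).

These results have limitations. They assume independent normal observations and give no convergence rates in $k$. At the critical budget, one mixture weight in the limit law is left undetermined.

We end this section by crediting the ideas we use. The boundary-crossing counts are those of LFH. Ordering an index policy by running minima goes back to Mandelbaum (1986) and Weber (1992), and Zhou et al. (2026) use score minima to study the absorption of greedy policies with a fixed number of arms. The transition in Theorem 1 is analogous to condensation in random allocations (Janson 2012). The main new ingredients are the inequality in Lemma 2 and its use in Proposition 1.

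Section 2 states the problem and Section 3 introduces the terminal boundary. Section 4 gives the limit law, Section 5 treats the worst case, and Section 6 concludes. The longer proofs are in the e-companion.

## 2. Problem Statement

### 2.1. Procedures and Performance Measures

Alternative $i=1,\dots,k$ produces $N(\mu_i,\sigma_i^2)$ observations, and all observations are independent. Let $\bar X_i(n)$ be the average of its first $n$ observations.

The EFG procedure takes $n_0$ observations from every alternative. It then repeatedly samples the alternative with the largest current average. After $B$ observations in total, it selects the alternative $I$ with the largest current average. The greedy procedure is the case $n_0=1$.

We assume $0<\sigma_i\le\bar\sigma$. By shifting and scaling, we may take
$$\bar\sigma=1,\qquad 0=\mu_1\ge\mu_2\ge\dots\ge\mu_k .$$
The configuration may depend on $k$. For a tolerance $\delta>0$, define
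$$\mathrm{PCS}=\Pr\{I=1\},\qquad \mathrm{PGS}=\Pr\{\mu_I>-\delta\},\qquad \mathrm{EOC}=\mathrm E[-\mu_I].$$
An alternative is *good* if $\mu_i>-\delta$ and *bad* otherwise.

Throughout, $n_0$ is fixed while $k\to\infty$ and $B/k\to c>n_0$. Put
$$b=c-n_0,\qquad t=B-n_0k+1 .$$
Then $t/k\to b$, and $I$ is the alternative that the greedy phase would sample at its $t$-th step. We take $k$ large enough that $k,t\ge2$.

### 2.2. Preliminaries on the Running Average

Let $\bar Z(n)$ be the running average of independent standard normal variables, whose density and distribution function are $\phi$ and $\Phi$. Define
$$V_j=\min_{n_0\le n<n_0+j}\bar Z(n),\qquad V_\infty=\inf_jV_j,\qquad F(v)=\Pr\{V_\infty\le v\},$$
$$W(u)=\#\{j\ge1:V_j\ge u\},\qquad w(u)=\mathrm E[W(u)],\qquad \tau(u)=\inf\{n\ge1:\bar Z(n)<u\}.$$
Thus $W(u)$ counts the observations beyond the first $n_0$ that are needed to fall below $u$.

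Almost surely, $\bar Z(n)$ tends to zero and is negative infinitely often. Hence $V_\infty$ is negative and attained, $F$ is continuous, and $F(0)=1$.

For $u>0$ we use the classical identities (Siegmund 1985, Corollaries 8.39 and 8.44; LFH, Lemma 2)
$$C(u):=\mathrm E[\tau(u)]=\exp\Big(\sum_{n\ge1}\frac{\Phi(-\sqrt n u)}{n}\Big),\qquad \Pr\Big\{\min_{n\ge1}\bar Z(n)>-u\Big\}=\frac1{C(u)}. \tag{2.1}$$
In particular, $F(-u)<1$. We also have
$$\Phi(-\sqrt{n_0}\,u)\le F(-u)\le e^{-n_0u^2/2},\qquad C(u)-n_0\le w(u)\le\big(\tfrac12+u^{-2}\big)e^{-n_0u^2/2}. \tag{2.2}$$
The lower bounds are immediate. The first upper bound is the maximal inequality for the martingale $\exp(-un\bar Z(n)-nu^2/2)$. The second follows from $w(u)\le\sum_{n\ge n_0}\frac12e^{-nu^2/2}$.

In this notation, Theorems 1 and 3 of LFH read as follows. If $\mu_2\le-\gamma$ for a fixed $\gamma>0$ and $b>w(\gamma)$, then
$$\liminf_{k\to\infty}\mathrm{PCS}\ge1-F(-\gamma_0/\sigma_1),\qquad\text{where } w(\gamma-\gamma_0)=b. \tag{2.3}$$
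For $n_0=1$, the right side is $1/C(\gamma_0/\sigma_1)$.

## 3. The Terminal Boundary

### 3.1. An Exact Formula

For alternative $i$, let
$$V_{ij}=\min_{n_0\le n<n_0+j}\bar X_i(n),\qquad V_{i\infty}=\inf_jV_{ij},\qquad W_i(x)=\#\{j\ge1:V_{ij}\ge x\}.$$
Put $T(x)=\sum_iW_i(x)$ and $T_{-i}(x)=\sum_{l\ne i}W_l(x)$.

Let $J$ be the number of greedy steps among $1,\dots,t$ that choose $I$. We call $L=V_{IJ}$ the *terminal boundary*. It is the lowest average that the selected alternative has had since the exploration phase ended.

**Lemma 1.** *Almost surely, $(I,J)=(i,j)$ if and only if $T_{-i}(V_{ij})=t-j$. Moreover, $L\ge x$ if and only if $T(x)\ge t$. In particular, $L\ge V_{i\infty}$ for every $i$.*

Let $f_j$ be the density of $V_j$, and let $p_j(u)=\Pr\{W(u)=j\}$. Write
$$u_i=\frac{x-\mu_i}{\sigma_i},\qquad f_{ij}(x)=\frac{f_j(u_i)}{\sigma_i},\qquad p_{ij}(x)=p_j(u_i).$$
Lemma 1 and independence give
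$$\Pr\{I=i,\ J=j,\ L\in dx\}=f_{ij}(x)\Pr\{T_{-i}(x)=t-j\}\,dx. \tag{3.1}$$

### 3.2. Estimates That Do Not Depend on the Means

Alternatives with means near $x$ have heavy-tailed crossing times, so (3.1) is not directly accessible through a central limit theorem. The next lemma controls these alternatives. Let $K=\sqrt{2\pi}\,n_0$.

**Lemma 2.** *For $j\ge1$, the functions $f_j$ and $p_j$ are positive and continuous. For all real $u$,*
$$jp_j(u)\le\frac{Kf_j(u)}{\mathrm E[\tau(u)\wedge j]}\le Kf_j(u). \tag{3.2}$$
*For $u\ge0$,*
$$jp_j(u)\le n_0e^{-(n_0+j-1)u^2/2},\qquad f_j(u)\le n_0j\,e^{-(n_0+j-1)u^2/2}. \tag{3.3}$$

We also need the shape of $h=-w'$.

**Lemma 3.** *On $(0,\infty)$, the function $h=\sum_jf_j$ is positive and continuous, and both $h(u)$ and $uh(u)$ are decreasing. Moreover, $C(u)\ge1/(\sqrt2u)$ and $-C'(u)/C(u)\le1/u$.*

By Lemma 3 and (2.2), $w$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$, and $w=\infty$ on $(-\infty,0]$. Lemma 3 also implies
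$$\sigma^{-1}h(y'/\sigma)\le h(y)\qquad\text{for }y'\ge y>0,\quad 0<\sigma\le1. \tag{3.4}$$

**Lemma 4.** *For every configuration and every integer $r\ge1$,*
$$\int_{\mathbb R}\Pr\{T(x)=r\}\,dx\le K/r .$$
*The same holds for each $T_{-i}$.*

*Proof.* By (3.2), $jp_{ij}\le K\sigma_if_{ij}\le Kf_{ij}$. Hence
$$r\Pr\{T(x)=r\}=\sum_{i,j}jp_{ij}(x)\Pr\{T_{-i}(x)=r-j\}\le K\sum_{i,j}f_{ij}(x)\Pr\{T_{-i}(x)=r-j\}.$$
The last sum integrates to one, by (3.1) with $t=r$. For $T_{-i}$, apply the same argument to the remaining $k-1$ alternatives. ∎

## 4. The Limit Law of the Selected Alternative

### 4.1. Selections Below the Terminal Boundary

Let $\nu_k$ be the empirical distribution of the pairs $(\mu_i,\sigma_i)$ on $\Theta=(-\infty,0]\times(0,1]$. We write $\nu_k\to\nu$ for vague convergence, that is, convergence of the integrals of continuous functions with compact support in $\Theta$. Every sequence has a vaguely convergent subsequence, and the limit has mass at most one.

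Define
$$\psi(x)=\int w\Big(\frac{x-\mu}\sigma\Big)\,d\nu .$$
This function is nonincreasing, and it is strictly decreasing where it is positive and finite. So the equation $\psi(x^*)=b$ has at most one solution. If $x^*$ exists, then $\mu<x^*$ holds $\nu$-almost everywhere, and we put
$$R(A)=\int_{\{\mu\in A\}}\frac1\sigma\,h\Big(\frac{x^*-\mu}\sigma\Big)\,d\nu,\qquad Q=\frac{R}{R(\mathbb R)}\quad\text{when }R(\mathbb R)<\infty .$$

Three arguments outline the analysis.

**Argument 1.** By Lemma 4, the measures $k\Pr\{T(x)=t\}\,dx$ have bounded mass. Along a subsequence they converge to a measure $\pi$.

**Argument 2.** By Lemma 2, long crossing times contribute negligibly to $\mathrm E[T(x);T(x)=t]$ after integration in $x$. This forces $\pi$ to be concentrated where $\psi=b$.

**Argument 3.** The terms of (3.1) with bounded $j$ add up to the expectation, on the event $\{T(x)=t\}$, of a sum of independent variables. Concentration replaces that sum by its mean, which produces the weight $h$.

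The following proposition makes the outline rigorous. Write $\Delta_x$ for the point mass at $x$.

**Proposition 1.** *Suppose $\nu_k\to\nu$. Then the laws of $(\mu_I,L)$ are tight, and $\mu_I$ is uniformly integrable. Every subsequential limit $\Gamma(d\mu,dx)$ has the following properties.*

*(a) If $x^*$ exists, then $\Gamma\{x\ge x^*\}=1$.*

*(b) If $p:=\Gamma\{\mu<x\}>0$, then $x^*$ exists, $R$ is finite, and the restriction of $\Gamma$ to $\{\mu<x\}$ is $p\,Q\otimes\Delta_{x^*}$.*

### 4.2. The Limit Law

The measure $\nu$ does not record the few leading alternatives, so we track them separately.

**Assumption 1.** *We have $\nu_k\to\nu$, and for every fixed $i$, $(\mu_i,\sigma_i)\to(m_i,s_i)\in[-\infty,0]\times(0,1]$.*

This assumption imposes no gap and no bound on the number of good alternatives. Any sequence whose variances are bounded away from zero has a subsequence that satisfies it.

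Let $m_\infty=\lim_im_i$. Then $\nu$ is carried by $\{\mu\le m_\infty\}$. Define the *critical budget* $b^*=\psi(m_\infty)\in[0,\infty]$, with $b^*=0$ if $m_\infty=-\infty$.

On $(m_\infty,\infty)$, the function $\psi$ is finite and continuous, and it decreases from $b^*$ to $0$. Hence $x^*$ exists and exceeds $m_\infty$ when $b<b^*$, and $R$ is then finite by (3.4). Put
$$\ell=\begin{cases}x^*,&b<b^*,\\ m_\infty,&b\ge b^*.\end{cases}$$
Let $Y_i=m_i+s_iV_\infty^{(i)}$, where the $V^{(i)}_\infty$ are independent copies of $V_\infty$. Define
$$\alpha_i=\Pr\{Y_i>\ell,\ Y_i>Y_l\text{ for all }l\ne i\},\qquad \alpha_0=\prod_{i:\,m_i>\ell}F\Big(\frac{\ell-m_i}{s_i}\Big).$$

**Theorem 1.** *Under Assumption 1, $\Pr\{I=i\}\to\alpha_i$ for every fixed $i\ge1$. If $b\ne b^*$, the law of $\mu_I$ converges weakly to*
$$\sum_{i\ge1}\alpha_i\Delta_{m_i}+\alpha_0\tilde Q,\qquad\text{where}\quad \tilde Q=\begin{cases}Q,&b<b^*,\\ \Delta_{m_\infty},&b>b^*,\end{cases} \tag{4.1}$$
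*and the EOC converges to minus the mean of this law. Terms with zero weight are omitted.*

*If $b=b^*$, every subsequential limit has the form (4.1) with $\tilde Q=\theta Q+(1-\theta)\Delta_{m_\infty}$ for some $\theta\in[0,1]$. Here $\theta=0$ if $R$ is infinite.*

In words, if some leading alternative never falls below $\ell$, the one with the highest minimum is selected. Otherwise the outcome depends on the budget. Below $b^*$, the selection is a draw from the population, weighted by the marginal cost of lowering the boundary. Above $b^*$, the selected mean concentrates at $m_\infty$.

### 4.3. Consequences

**Corollary 1.** *Under Assumption 1, $\mathrm{PCS}\to\alpha_1$. The limit is positive if and only if $m_\infty<0$ and $b>\psi(0)$.*

*Proof.* The condition is equivalent to $\ell<0$, which is necessary because $Y_1<0$. Conversely, take $x\in(\ell,0)$. Only finitely many $m_l$ exceed $x$. So the event $\{Y_1>x,\ Y_l<x\text{ for all }l\ge2\}$ has positive probability. ∎

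Under the hypotheses of (2.3), we have $\ell\le-\gamma_0$ and $Y_l<-\gamma$ for $l\ge2$. Thus $\alpha_1\ge\Pr\{Y_1>-\gamma_0\}$, which is the bound of LFH.

**Corollary 2.** *Suppose Assumption 1 holds with $m_\infty=0$.*

*(a) If only $o(k)$ alternatives are good, then $b^*\le w(\delta)$. For every $b>b^*$, $\mathrm{PGS}\to1$ and $\mathrm{EOC}\to0$.*

*(b) Suppose that all variances equal one, that $\nu\{\mu<-\delta\}>0$, and that the $\mu$-marginal of $\nu$ has a density bounded away from zero near $0$. Then $\limsup_k\mathrm{PGS}<1$ for every $b$.*

*Proof.* In both cases $\ell\ge0$, so $\alpha_0=1$. In (a), $\nu$ is carried by $\{\mu\le-\delta\}$, and the limit law is $\Delta_0$. In (b), the bound $w(u)\ge1/(\sqrt2u)-n_0$ gives $b^*=\infty$. The limit law is then $Q$, which gives positive mass to $(-\infty,-\delta)$. ∎

In the experiment of LFH, the good means are uniformly distributed over the tolerance interval. Order $\sqrt k$ good alternatives give case (a), and order $k$ give case (b). In case (b), the good alternatives use so much of the budget that the boundary stays strictly above the best mean. Bad alternatives then keep a positive share of the steps.

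## 5. The Worst Case over All Configurations

### 5.1. Probability of Good Selection

Fix $\delta>0$ and $\sigma_1\in(0,1]$. Let $\mathrm{PGS}^*_k$ be the infimum of the PGS over all $\mu_2,\dots,\mu_k\le0$ and all $\sigma_2,\dots,\sigma_k\in(0,1]$. Define $y_0>0$, $\delta_0$ and $\kappa$ by
$$w(y_0)=b,\qquad \delta_0=\delta-y_0,\qquad \kappa=\inf_{0<z<y_0}\frac{h(z)}{w(z)-b}.$$
Since $uh(u)$ decreases, $w(z)-b\le zh(z)\log(y_0/z)\le h(z)y_0/e$. Hence
$$\kappa\ge e/y_0. \tag{5.1}$$

**Theorem 2.** *If $b\le w(\delta)$, then $\mathrm{PGS}^*_k\to0$. If $b>w(\delta)$, then $\mathrm{PGS}^*_k\to1-\mathcal E>0$, where*
$$\mathcal E=\max_{y_0\le y\le\delta}\ \frac{F\big((y-\delta)/\sigma_1\big)}{1+\kappa\,(b-w(y))/h(y)}. \tag{5.2}$$
*Configurations with at most three distinct means approach this worst case.*

The value at $y=y_0$ is $F(-\delta_0/\sigma_1)$. This is the error bound that LFH prove for a bounded number of good alternatives, and the slippage configuration attains it.

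Larger values of $y$ correspond to adding a positive fraction of good but suboptimal alternatives, which raise the boundary to $y-\delta$. The best alternative is then abandoned more often, which increases the numerator. Its replacement is also more likely to be good, which increases the denominator. Either effect can dominate.

**Corollary 3.** *Suppose $b>w(\delta)$.*

*(a) For the greedy procedure with $\sigma_1=1$ and $\delta\le1$,*
$$\lim_{k\to\infty}\mathrm{PGS}^*_k=\frac1{C(\delta_0)},\qquad\text{where }C(\delta-\delta_0)=c .$$

*(b) For fixed $n_0$, $b$ and $\sigma_1$, we have $\mathcal E/F(-\delta_0/\sigma_1)\to\infty$ as $\delta\to\infty$.*

*(c) Fix $\delta$, $\sigma_1=1$ and $\beta>0$, and let $b=\beta n_0$. As $n_0\to\infty$,*
$$-\frac{\log\mathcal E}{n_0}\to\frac{\delta^2}4,\qquad\text{whereas}\qquad-\frac{\log F(-\delta_0)}{n_0}\to\frac{\delta^2}2 .$$

Under the conditions of (a), the gap assumption in the main theorem of LFH can be dropped with no loss in the constant, once correct selection is replaced by good selection. Part (b) shows that some restriction on $\delta$ is needed for this. Part (c) shows that, under a proportional split of the budget, allowing arbitrary means halves the worst-case error exponent of EFG.

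### 5.2. Expected Opportunity Cost

Let $\mathrm{EOC}^*_k$ be the supremum of the EOC over all configurations with $\sigma_i\le1$.

**Theorem 3.** *If $b\ge n_0$, then $\limsup_k\mathrm{EOC}^*_k\le7/\sqrt{n_0}$. In particular, for $c=2n_0$ and in the original units,*
$$\limsup_{k\to\infty}\mathrm{EOC}^*_k\le\frac{10\,\bar\sigma}{\sqrt c}.$$

Every procedure has worst-case EOC at least a universal constant times $\bar\sigma\sqrt{k/B}$ (Lattimore and Szepesvári 2020, Exercise 33.1). Other procedures are known to attain this order, including a variant of sequential halving (Zhao et al. 2023). Theorem 3 shows that EFG attains it too, as $k\to\infty$.

## 6. Concluding Remarks

The terminal boundary turns the boundary-crossing bound for greedy procedures into an exact asymptotic description. For independent normal alternatives, it yields the limiting PCS, the law of the selected mean away from one critical budget, and the limiting worst-case PGS.

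Three questions remain. The first is to determine the weight $\theta$ at the critical budget. The second is to find the largest tolerance for which Corollary 3(a) holds. The third is to extend Lemma 2, whose proof uses normality, to other distributions.

---

# E-Companion

## EC.1. Technical Supplements for Section 3

### EC.1.1. Proof of Lemma 1

Let the greedy phase run forever. Almost surely, all the averages $\bar X_i(n)$ are distinct. Fix $i$ and $j$, put $v=V_{ij}$, and let $l\ne i$.

Until $i$ is chosen for the $j$-th time, its current average is at least $v$. After $l$ has been chosen $W_l(v)$ times, its average is below $v$. So $l$ is chosen at most $W_l(v)$ times in this period. In particular, the $j$-th choice of $i$ occurs if $T_{-i}(v)<\infty$.

Suppose that this choice occurs. At one of the first $j$ choices of $i$, its average equals $v$. The average of $l$ is then below $v$, so $l$ has already been chosen at least $W_l(v)$ times. Therefore the $j$-th choice of $i$ occurs exactly at step $j+T_{-i}(v)$. This proves the first claim.

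If $L\ge x$, then $T(x)\ge J+T_{-I}(L)=t$. If $L<x$, then $T(x)\le J-1+T_{-I}(L)=t-1$. The last claim follows from $T(V_{i\infty})=\infty$. ∎

### EC.1.2. Proof of Lemma 2

For $n\ge n_0$, let
$$a_n=\Pr\{\bar Z(l)>\bar Z(n)\text{ for all }n_0\le l<n\}.$$
This event says that the bridge $l(\bar Z(l)-\bar Z(n))$ is positive at times $n_0,\dots,n-1$. By normality, the bridge is independent of $\bar Z(n)$.

The increments of the bridge are cyclically exchangeable. So the rank of its value at time $0$, among its values at times $0,\dots,n-1$, is uniform (Sparre Andersen 1953). The event holds if that value is the smallest, and it forces that value to be among the $n_0$ smallest. Thus
$$1/n\le a_n\le n_0/n. \tag{EC.1}$$

Put $N=n_0+j$. Splitting on the time $n$ at which the minimum $V_j$ is attained gives
$$f_j(u)=\sum_{n=n_0}^{N-1}a_n\sqrt n\,\phi(\sqrt nu)\,\Pr\{\tau(u)>N-1-n\}. \tag{EC.2}$$
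Indeed, given $\bar Z(n)=u$, the later averages stay at least $u$ exactly when the running averages of the new observations do. This shows that $f_j$ is positive and continuous. By (EC.1),
$$f_j(u)\ge(2\pi N)^{-1/2}e^{-(N-1)u^2/2}\,\mathrm E[\tau(u)\wedge j]. \tag{EC.3}$$
For $u\ge0$, we have $\Pr\{\tau(u)>l\}\le e^{-lu^2/2}$. Since $a_n\sqrt n\le n_0$, the second bound in (3.3) follows.

Now let $n=N-1$. Given $n(\bar Z(n)-u)=r$, the process $l(\bar Z(l)-u)$ for $l\le n$ is a Gaussian bridge from $0$ to $r$. Let $q(r)$ be the probability that this bridge is positive at times $n_0,\dots,n$. It does not depend on $u$, and
$$p_j(u)=\frac{e^{-nu^2/2}}{\sqrt{2\pi n}}\int_0^\infty q(r)\,e^{-r^2/(2n)}\,e^{-ru}\,\Phi(u-r)\,dr .$$
For $r\ge0$, we have $e^{-ru}\Phi(u-r)\le e^{-r^2/2}$. This is clear for $u>r$, and for $u\le r$ it follows from $\Phi(u-r)\le e^{-(r-u)^2/2}$. In particular, $p_j$ is positive and continuous.

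The bridge of length $N$ that defines $a_N$ has variance $n/N$ at time $n$. Conditioning on its value there gives
$$a_N=\sqrt{\frac N{2\pi n}}\int_0^\infty q(r)\,e^{-r^2/(2n)}\,e^{-r^2/2}\,dr .$$
Comparing the two integrals yields $p_j(u)\le a_NN^{-1/2}e^{-nu^2/2}$. By (EC.1),
$$jp_j(u)\le n_0N^{-1/2}e^{-(N-1)u^2/2}\qquad\text{for all real }u .$$
This gives the first bound in (3.3). Together with (EC.3), it gives (3.2). ∎

### EC.1.3. Proof of Lemma 3

We have $w(u)=\int_u^\infty\sum_jf_j(v)\,dv$. Summing (EC.2) over $j$ gives
$$h(u)=C(u)\sum_{n\ge n_0}a_n\sqrt n\,\phi(\sqrt nu).$$
Both factors are smooth, positive and decreasing on $(0,\infty)$.

By (2.1), $\rho(u):=-C'(u)/C(u)=\sum_{n\ge1}n^{-1/2}\phi(\sqrt nu)$. Comparing this sum with $\int_0^\infty z^{-1/2}\phi(u\sqrt z)\,dz=1/u$ gives
$$0\le 1/u-\rho(u)\le2\phi(0)<1 .$$

Put $r=e^{-u^2/2}$, and let $\bar n$ be the mean of $n\ge n_0$ under weights proportional to $a_n\sqrt n\,r^n$. Then
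$$\frac{d}{du}\log\big(uh(u)\big)=1/u-\rho(u)-u\bar n .$$
So $uh(u)$ is decreasing once we show $u\bar n\ge1$.

Let $\tilde n$ be the mean of $n\ge1$ under weights proportional to $n^{-1/2}r^n$. We have
$$\sum_{n\ge1}(n-1)n^{-1/2}r^n=r\sum_{n\ge1}n(n+1)^{-1/2}r^n\ge r\sum_{n\ge1}\big(n-\tfrac12\big)n^{-1/2}r^n .$$
Hence $\tilde n\ge(1-r/2)/(1-r)\ge u^{-2}$. Restricting these weights to $n\ge n_0$ can only increase the mean, so (EC.1) gives $\bar n\ge\tilde n/n_0$. Also $\bar n\ge n_0$. Therefore
$$u\bar n\ge\max\{n_0u,\ 1/(n_0u)\}\ge1 .$$

Finally, Craig's (1991) formula states that $\Phi(-z)=\pi^{-1}\int_0^{\pi/2}e^{-z^2/(2\sin^2\vartheta)}d\vartheta$ for $z\ge0$. Together with $\sum_ne^{-na}/n\ge-\log a$, it gives
$$\log C(u)\ge\frac1\pi\int_0^{\pi/2}\log\frac{2\sin^2\vartheta}{u^2}\,d\vartheta=-\log(\sqrt2u).\qquad∎$$

## EC.2. Technical Supplements for Section 4

### EC.2.1. Proof of Proposition 1

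We first prepare a tail bound.

**Lemma EC.1.** *For $\eta>0$, $0<\varepsilon\le1$ and every integer $M\ge0$,*
$$\Pr\{\mu_I\le L-\eta,\ \sigma_I\le\varepsilon,\ J>M\}\le\frac{2Kn_0k}{t\eta}\sum_{j>M}je^{-j\eta^2/(4\varepsilon^2)}+ke^{-t\eta^2/4}.$$

*Proof.* Let $x\ge\mu_i+\eta$ and $\sigma_i\le\varepsilon$. By (3.3) and the inequality $ze^{-z^2/4}\le1$,
$$f_{ij}(x)\le n_0j\sigma_i^{-1}e^{-j\eta^2/(2\sigma_i^2)}\le n_0j\eta^{-1}e^{-j\eta^2/(4\varepsilon^2)} .$$
For $j\le t/2$, integrate (3.1) and apply Lemma 4 with $r=t-j\ge t/2$. This gives the first term.

If $J>t/2$ and $\mu_I\le L-\eta$, then some $i$ satisfies $\bar X_i(n_0+\lceil t/2\rceil-1)\ge\mu_i+\eta$. A union bound gives the second term. ∎

**Step 1: tightness.** By Lemma 1,
$$\Pr\{L\le x\}\le F(x/\sigma_1), \tag{EC.4}$$
and $\Pr\{L\ge x\}\le kw(x)/t$ for $x>0$. Take $\varepsilon=1$ and $M=0$ in Lemma EC.1 and use (2.2). For $\eta\ge1$ we obtain
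$$\Pr\{\mu_I\le-2\eta\}\le F(-\eta)+\Pr\{\mu_I\le L-\eta\}\le K'e^{-\eta^2/4},$$
where $K'$ depends on neither $k$ nor $\eta$. Tightness and uniform integrability follow.

**Step 2: part (a).** Choose continuous, compactly supported functions $\chi_M:\Theta\to[0,1]$ that increase with $M$ and equal one on $[-M,0]\times[1/M,1]$. Put
$$G_M(x)=\sum_i\chi_M(\mu_i,\sigma_i)\,(W_i(x)\wedge M),\qquad \psi_M(x)=\int\chi_M\,\mathrm E\Big[W\Big(\frac{x-\mu}\sigma\Big)\wedge M\Big]d\nu .$$
Then $G_M\le T$ and $\psi_M\uparrow\psi$. By vague convergence and Chebyshev's inequality, $G_M(x)/k\to\psi_M(x)$ in probability.

If $x<x^*$, then $\psi_M(x)>b$ for some $M$. Hence $\Pr\{L\ge x\}=\Pr\{T(x)\ge t\}\to1$, which proves (a).

**Step 3: concentration.** Let $\pi_k(dx)=k\Pr\{T(x)=t\}\,dx$. By Lemma 4, its mass is at most $Kk/t$. Pass to a further subsequence along which $\pi_k\to\pi$ vaguely on $\mathbb R$.

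Let $g(\mu,\sigma,x,j)$ be measurable, bounded in absolute value by $A$, and zero when $(\mu,\sigma,x)$ lies outside a compact subset of $\Theta\times\mathbb R$. Suppose that
$$\bar g(\mu,\sigma,x)=\mathrm E\big[g\big(\mu,\sigma,x,W((x-\mu)/\sigma)\big)\big]$$
is continuous. For $G(x)=\sum_ig(\mu_i,\sigma_i,x,W_i(x))$, we claim that
$$\int\mathrm E[G(x);\,T(x)=t]\,dx\to\iint\bar g\,d\nu\,d\pi. \tag{EC.5}$$

Indeed, Hoeffding's inequality gives
$$\mathrm E\big[|G(x)-\mathrm EG(x)|;\,T(x)=t\big]\le k^{2/3}\Pr\{T(x)=t\}+4Ak\,e^{-k^{1/3}/(2A^2)} .$$
By Lemma 4, the integral of the right side over a compact set tends to zero. So we may replace $G(x)$ by its mean. The left side of (EC.5) then becomes $\iint\bar g\,d\nu_k\,d\pi_k$, which converges to the right side.

**Step 4: $\pi$ is concentrated on $\{\psi=b\}$.** Let $\zeta:\mathbb R\to[0,1]$ be continuous with compact support. Take $M$ so large that the support lies in $[-M/2,M/2]$. By (EC.5),
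$$\int\zeta\,(b-\psi_M)\,d\pi=\lim_k\int\zeta(x)\,\mathrm E[T(x)-G_M(x);\,T(x)=t]\,dx\ \ge0 .$$
The expectation is at most the sum of $jp_{ij}(x)\Pr\{T_{-i}(x)=t-j\}$ over the pairs $(i,j)$ with $j>M$, or $\sigma_i<1/M$, or $\mu_i<-M$. Fix $\eta>0$. For each $x$ in the support of $\zeta$, we cover these pairs by three classes.

1. *Pairs with $\sigma_i<1/M$.* By (3.2), $jp_{ij}\le(K/M)f_{ij}$. By (3.1), their total integral is at most $K/M$.

2. *Pairs with $j>M$ and $u_i\le\eta$.* Here $\tau(u_i)\ge\tau(\eta)$. By (3.2) and (3.1), their total integral is at most $K/\mathrm E[\tau(\eta)\wedge M]$.

3. *The remaining pairs.* Each has either $j>M$ and $u_i>\eta$, or $u_i\ge M/2$. By (3.3), $jp_{ij}\le n_0e_j$, where
$$e_j=\mathbf 1\{j>M\}e^{-j\eta^2/2}+e^{-jM^2/8}.$$
By Lemma 4, the terms with $j\le t/2$ contribute at most $(2Kn_0k/t)\sum_je_j$. The others contribute at most $kMn_0\sum_{j>t/2}e_j$, which tends to zero.

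Consequently,
$$0\le\int\zeta\,(b-\psi_M)\,d\pi\le\frac KM+\frac K{\mathrm E[\tau(\eta)\wedge M]}+\frac{2Kn_0}b\sum_je_j .$$
Let $M\to\infty$. Monotone convergence gives $0\le\int\zeta(b-\psi)\,d\pi\le K/C(\eta)$. Letting $\eta\downarrow0$ shows that the integral is zero.

Since $\zeta$ was arbitrary, $\psi=b$ holds $\pi$-almost everywhere. Thus either $\pi=0$, or $x^*$ exists and $\pi=\lambda\Delta_{x^*}$ with $\lambda>0$.

**Step 5: part (b).** Let $\zeta(\mu,x)\ge0$ be continuous with compact support in $\{\mu<x\}$. On its support, $\mu\le x-\eta$ for some $\eta>0$. With $u=(x-\mu)/\sigma$, take
$$g(\mu,\sigma,x,j)=\zeta(\mu,x)\,\chi_M(\mu,\sigma)\,\frac{f_j(u)}{\sigma p_j(u)}\quad\text{for }1\le j\le M,$$
and $g=0$ for other $j$. By Lemma 2, $g$ satisfies the conditions of Step 3. By (3.1) and (EC.5),
$$\mathrm E[\zeta(\mu_I,L)\chi_M(\mu_I,\sigma_I);\,J\le M]=\int\mathrm E[G(x);T(x)=t]\,dx\to\iint\zeta\,\chi_M\,\frac1\sigma\sum_{j\le M}f_j(u)\,d\nu\,d\pi .$$

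For large $M$, the left side differs from $\mathrm E[\zeta(\mu_I,L)]$ by at most
$$\|\zeta\|_\infty\big(\Pr\{\mu_I\le L-\eta,\ \sigma_I\le1/M\}+\Pr\{\mu_I\le L-\eta,\ J>M\}\big).$$
By Lemma EC.1, this vanishes as $k\to\infty$ and then $M\to\infty$. Hence
$$\int\zeta\,d\Gamma=\iint\zeta(\mu,x)\,\frac1\sigma h\Big(\frac{x-\mu}\sigma\Big)\,d\nu\,d\pi .$$
By Step 4, the restriction of $\Gamma$ to $\{\mu<x\}$ is either zero or $\lambda R\otimes\Delta_{x^*}$ with $\lambda>0$. In the second case, $\lambda R(\mathbb R)=p\le1$. This proves (b). ∎

### EC.2.2. Proof of Theorem 1

Use the same standard normal sequence for alternative $i$ at every $k$. Then $V_{ij}=\mu_i+\sigma_iV^{(i)}_j$ and $V_{i\infty}\to Y_i$.

For $i\ge1$, let $A_i$ be the event that defines $\alpha_i$. Let $A_0=\{Y_l\le\ell\text{ for all }l\}$, which has probability $\alpha_0$. We have $\limsup_lY_l\le m_\infty\le\ell$, and the finite $Y_l$ are independent with continuous laws. So the events $A_0,A_1,\dots$ form a partition, up to a null set.

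**Step 1: $\Pr\{L<x\}\to0$ for $x<\ell$.** For $b<b^*$, this follows from Proposition 1(a). Otherwise $\ell=m_\infty$. By Lemma 1, for every $n$,
$$\limsup_k\Pr\{L<x\}\le\prod_{i\le n}F\Big(\frac{x-m_i}{s_i}\Big)\le F(x-m_\infty)^n .$$
The right side tends to zero as $n\to\infty$.

**Step 2: the budget suffices above $\ell$.** Fix $x>\ell$, so that $\psi(x)<b$. Choose $n$ and $\eta>0$ such that $\mu_l\le x-\eta$ for all $l>n$ and all large $k$.

The function $w(\max\{x-\mu,\eta\}/\sigma)$ is continuous and vanishes at infinity on $\Theta$. Vague convergence therefore gives $k^{-1}\sum_{l>n}\mathrm E[W_l(x)]\to\psi(x)$. Each of these $W_l(x)$ has variance at most $\mathrm E[W(\eta)^2]$, which is finite by (3.3). Hence $k^{-1}\sum_{l>n}W_l(x)\to\psi(x)$ in probability.

For $l\le n$, the count $W_l(x)$ is eventually bounded on $\{Y_l<x\}$. Write $T_{-0}=T$. For each fixed $i\ge0$, we conclude that
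$$t-T_{-i}(x)\to\infty\quad\text{in probability on }\{Y_l<x\text{ for all }l\ne i\}. \tag{EC.6}$$

**Step 3: the event $A_i$ for $i\ge1$.** On $A_i$ there is a rational $x>\ell$ with $\sup_{l\ne i}Y_l<x<Y_i$. There are countably many choices, so we may fix $x$. For large $k$,
$$j:=t-T_{-i}(V_{i\infty})\ge t-T_{-i}(x).$$
By (EC.6), $j\to\infty$ in probability. The minimum $V^{(i)}_\infty$ is attained at a finite index that does not depend on $k$. So $V_{ij}=V_{i\infty}$ outside an event of vanishing probability. Lemma 1 then gives $I=i$ and $L=V_{i\infty}$.

Thus $\Pr(A_i\cap\{I\ne i\})\to0$, and $(\mu_I,L)\to(m_i,Y_i)$ in probability on $A_i$.

**Step 4: the event $A_0$.** This event is null if $\ell=-\infty$. Otherwise, Step 1, (EC.6) and Lemma 1 give $L\to\ell$ in probability on $A_0$.

For fixed $i$, the sequence $(V_j^{(i)})_j$ takes finitely many values. Almost surely, none of the limits $m_i+s_iV^{(i)}_j$ equals $\ell$. Since $I=i$ requires $L=V_{ij}$ for some $j$, we get $\Pr(A_0\cap\{I=i\})\to0$.

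Together with Step 3, this proves $\Pr\{I=i\}\to\alpha_i$. It also shows that $I\to\infty$ in probability on $A_0$, so that $\mu_I\le m_\infty+o_P(1)$ there.

**Step 5: identification.** By Steps 3 and 4, any subsequential limit $\Gamma$ is the sum of two parts. The first is carried by $\{\mu>x\}$ and has $\mu$-marginal $\sum_i\alpha_i\Delta_{m_i}$. The second has mass $\alpha_0$ and is carried by $\{\mu\le m_\infty,\ x=\ell\}$. We apply Proposition 1(b) to the second part.

- If $b<b^*$, then $m_\infty<\ell$. The second part is the whole restriction of $\Gamma$ to $\{\mu<x\}$, so its marginal is $\alpha_0Q$.
- If $b>b^*$, then $\psi(\ell)\ne b$. The second part has no mass on $\{\mu<\ell\}$, so its marginal is $\alpha_0\Delta_{m_\infty}$.
- If $b=b^*$, its restriction to $\{\mu<\ell\}$ is a multiple of $Q\otimes\Delta_\ell$, and is zero if $R$ is infinite. The rest lies at $\mu=m_\infty$.

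The statement about the EOC follows from uniform integrability. ∎

## EC.3. Technical Supplements for Section 5

### EC.3.1. Proof of Theorem 2

Suppose first that $b\le w(\delta)$. Take $\mu_i=-\delta$ and $\sigma_i=1$ for all $i\ge2$. Then $b^*=\infty$ and $\ell=y_0-\delta\ge0$. By Theorem 1, $\mathrm{PGS}=\mathrm{PCS}\to0$.

From now on let $b>w(\delta)$, so that $y_0<\delta$. For $y\ge y_0$, put
$$S(y)=\frac1{1+\kappa(b-w(y))/h(y)} .$$
By Lemma 3 and (5.1), $S$ is continuous and strictly decreasing, and $S(y_0)=1$. The objective in (5.2) is therefore continuous and less than one at every point of $[y_0,\delta]$. Hence $\mathcal E<1$.

**Upper bound on the error.** Take any sequence of configurations. Pass to a subsequence along which $1-\mathrm{PGS}$ tends to its upper limit, $\nu_k\to\nu$, and the law of $(\mu_I,L)$ tends to $\Gamma$. Since $\{\mu\le-\delta\}$ is closed, it suffices to show that $\Gamma\{\mu\le-\delta\}\le\mathcal E$.

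By (EC.4) and the continuity of $F$, we have $\Gamma\{x\le a\}\le F(a/\sigma_1)$ for all $a$. Also,
$$\{\mu\le-\delta\}\subset\{x\le-\delta\}\cup\{\mu<x\}.$$
Let $p=\Gamma\{\mu<x\}$. Suppose that $p=0$, or that $x^*\le y_0-\delta$. Proposition 1(b) then gives
$$\Gamma\{\mu\le-\delta\}\le\Gamma\{x\le y_0-\delta\}\le F(-\delta_0/\sigma_1)\le\mathcal E .$$

In the remaining case, $p>0$ and $y:=x^*+\delta>y_0$. By Proposition 1(a), $\Gamma\{x\le-\delta\}=0$. By Proposition 1(b), $p\le\Gamma\{x\le x^*\}$, and so
$$\Gamma\{\mu\le-\delta\}=p\,\frac{R_{\rm bad}}{R_{\rm bad}+R_{\rm good}}\le F\Big(\frac{y-\delta}{\sigma_1}\Big)\frac{R_{\rm bad}}{R_{\rm bad}+R_{\rm good}}, \tag{EC.7}$$
where $R_{\rm bad}=R((-\infty,-\delta])$ and $R_{\rm good}=R((-\delta,0])$.

Write $u=(x^*-\mu)/\sigma$ and $\omega=\nu\{\mu\le-\delta\}$. On the bad set, $x^*-\mu\ge y$. So $w(u)\le w(y)$ there, and (3.4) gives $R_{\rm bad}\le h(y)\omega$.

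Since $\int w(u)\,d\nu=b$ and $\nu(\Theta)\le1$,
$$\int_{\{\mu>-\delta\}}(w(u)-b)\,d\nu\ \ge\int_{\{\mu\le-\delta\}}(b-w(u))\,d\nu\ \ge(b-w(y))\,\omega .$$
The definition of $\kappa$ gives $\sigma^{-1}h(u)\ge h(u)\ge\kappa(w(u)-b)$ for all $u>0$. Therefore
$$R_{\rm good}\ge\kappa(b-w(y))\,\omega\ge\kappa\,\frac{b-w(y)}{h(y)}\,R_{\rm bad}.$$
The right side of (EC.7) is thus at most $F((y-\delta)/\sigma_1)S(y)$. For $y\le\delta$, this is at most $\mathcal E$. For $y>\delta$, it is at most $S(\delta)=F(0)S(\delta)\le\mathcal E$.

**Lower bound on the error.** Fix $0<z<y_0<y<\delta$. Choose $\lambda\in(0,1)$ such that
$$\lambda w(z)+(1-\lambda)w(y)=b .$$
Besides alternative 1, take $\lfloor\lambda k\rfloor$ alternatives with mean $y-\delta-z\in(-\delta,0)$, and give all the others mean $-\delta$. Let $\sigma_i=1$ for $i\ge2$.

Assumption 1 holds with $m_\infty=y-\delta-z$, $b^*=\infty$ and $\ell=y-\delta$. The three means do not depend on $k$, so Theorem 1 gives
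$$1-\mathrm{PGS}\to F\Big(\frac{y-\delta}{\sigma_1}\Big)\frac{(1-\lambda)h(y)}{(1-\lambda)h(y)+\lambda h(z)}=\frac{F((y-\delta)/\sigma_1)}{1+\dfrac{h(z)}{w(z)-b}\cdot\dfrac{b-w(y)}{h(y)}} .$$
Take the supremum over $z$ and then over $y$. By continuity in $y$, the result is $\mathcal E$. ∎

### EC.3.2. Proof of Corollary 3

**(a)** Here $F(-v)=1-1/C(v)$ for $v>0$. By Lemma 3, $F'(-v)=-C'(v)/C(v)^2\le\sqrt2$. Since $h$ decreases, $(b-w(y))/h(y)\ge y-y_0$. By (5.1), the objective in (5.2) is at most
$$\frac{F(-\delta_0)+\sqrt2\,(y-y_0)}{1+e\,(y-y_0)/y_0}.$$
This is at most $F(-\delta_0)$ provided that $F(-\delta_0)\ge(\sqrt2/e)\,y_0$. We have $\sqrt2/e<0.53$ and $y_0\le1-\delta_0$, so it suffices to check two cases.

- If $\delta_0\le\frac12$, then $F(-\delta_0)\ge1-\sqrt2\,\delta_0\ge(2-\sqrt2)(1-\delta_0)$, and $2-\sqrt2>0.58$.
- If $\delta_0\ge\frac12$, then $F(-\delta_0)\ge\Phi(-\delta_0)\ge\frac12-0.4\,\delta_0\ge0.6\,(1-\delta_0)$.

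Hence the maximum is attained at $y_0$, and $1-\mathcal E=1/C(\delta_0)$.

**(b)** Neither $y_0$ nor $S$ depends on $\delta$. For $\delta>y_0+1$, take $y=y_0+1$. By (2.2),
$$\frac{\mathcal E}{F(-\delta_0/\sigma_1)}\ge S(y_0+1)\,\Phi\Big(-\frac{\sqrt{n_0}(\delta_0-1)}{\sigma_1}\Big)\,e^{n_0\delta_0^2/(2\sigma_1^2)}\to\infty .$$

**(c)** By (2.2), $w(u)\to0$ for each fixed $u>0$. So $y_0\to0$, and the second limit follows from (2.2).

We bound $\mathcal E$ from above. For $y<\delta/4$, the objective is at most $e^{-9n_0\delta^2/32}$. For $y\ge\delta/4$ and large $n_0$, (5.1) gives $\kappa(b-w(y))\ge1$. Summing (3.3) over $j$ gives $h(y)\le A_\delta n_0e^{-n_0y^2/2}$ in this range, with $A_\delta$ depending only on $\delta$. The objective is then at most
$$F(y-\delta)h(y)\le A_\delta n_0\,e^{-n_0[(\delta-y)^2+y^2]/2}\le A_\delta n_0\,e^{-n_0\delta^2/4}.$$

We now bound $\mathcal E$ from below. Let $z=1/(\sqrt2(2b+n_0))$. By (2.2) and Lemma 3, $w(z)\ge2b$. Therefore
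$$\kappa\le\frac{h(z)}b\le\frac{2w(z/2)}{zb}\le\frac{1+8z^{-2}}{zb},$$
which is bounded by a polynomial in $n_0$. At $y=\delta/2$, we have $F(-\delta/2)\ge\Phi(-\sqrt{n_0}\,\delta/2)$ and $h(\delta/2)\ge f_1(\delta/2)=\sqrt{n_0}\,\phi(\sqrt{n_0}\,\delta/2)$. So the objective there is at least $e^{-n_0\delta^2/4-o(n_0)}$. ∎

### EC.3.3. Proof of Theorem 3

Take any sequence of configurations. Pass to a subsequence along which the EOC tends to its upper limit, $\nu_k\to\nu$, and the law of $(\mu_I,L)$ tends to $\Gamma$. By uniform integrability,
$$\lim\mathrm{EOC}=\int(-\mu)\,d\Gamma\le\int(-x)^+\,d\Gamma+\int(x-\mu)^+\,d\Gamma .$$
By (EC.4) and (2.2), the first term is at most $\int_0^\infty e^{-n_0v^2/2}dv<1.26/\sqrt{n_0}$.

Suppose that the second term is positive. Write $u=(x^*-\mu)/\sigma$ and $D=\int h(u)\,d\nu$. By Proposition 1(b), $D\le R(\mathbb R)<\infty$, and the second term is at most $D^{-1}\int uh(u)\,d\nu$.

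Let $v=\sqrt{2/n_0}$. By (2.2), $w(v)\le n_0/e\le b/2$. Since $h$ decreases, $h(u)\ge(w(u)-w(v))/v$ for all $u>0$. Integrating against $\nu$ gives $D\ge b/(2v)$.

For $u\ge2v$, Lemma 3 gives $uh(u)\le2vh(2v)\le2w(v)\le b$. Hence
$$\int uh(u)\,d\nu\le2vD+b\le4vD .$$
Combining the two terms, $\lim\mathrm{EOC}\le(1.26+4\sqrt2)/\sqrt{n_0}<7/\sqrt{n_0}$. For $c=2n_0$, this is less than $10/\sqrt c$. ∎
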